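\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wkto}{\rightsquigarrow}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\dK}{d_{\mathrm{Kol}}}

\begin{document}

\title[Missed Clusters]{A General Condition for Central Limit Theorems for Giant Components and for Outbreaks with Fixed Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider any undirected random graph on $n$ nodes with independent edges. We prove that if the second largest component is $o(a_n/\log n)$ in probability, with $a_n/\log n\to\infty$, then every limit law for the size of the largest component at scale $a_n$ is normal (possibly degenerate). The same holds for the final size of a Reed--Frost epidemic started from any fixed set of seeds, with the largest cluster that the epidemic misses in place of the second largest component. Nothing is assumed about degrees, geometry, symmetry or edge probabilities, and the seeds need not be random. The theorem allows bounded vector weights of either sign and comes with a Berry--Esseen bound that is optimal up to a logarithm. The proof gives the unseeded clusters a smooth size cutoff and shows that the resulting generating function has no zeros in a region that does not depend on the graph. We apply the result to giant components, to major outbreaks from one index case, to moment conditions that depend arbitrarily on an observed seed set, and to sums of local functions of the outcomes.\\
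{\bf Keywords:} Central limit theorem, giant component, network diffusion, percolation
\end{abstract}

\maketitle

\section{Introduction}

A researcher who studies the spread of a disease, a rumor or a product typically sees one outbreak on one network. Inference then rests on a normal approximation to a sum of infection indicators. These indicators are all correlated with one another. The network usually has no lattice structure and was not drawn from a convenient model, and the seeds were often chosen deliberately.

\citet{CJMT} give general conditions for a central limit theorem when every pair of variables may be dependent, and diffusion is one of their main motivations. Each variable is assigned an \emph{affinity set} that accounts for nearly all of its covariance with the others, and third and fourth moments over these sets must be small. Their diffusion examples consist of many small outbreaks that rarely meet. They also write down the problem a statistician would like to solve: the limit law of a moment condition given a known seeding. Once outbreaks merge, however, a fixed share of the variance can come from tiny covariances between almost all pairs. Section \ref{sec:mixing} shows that no choice of affinity sets works even on the complete graph.

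The published results we know of for large outbreaks, or equivalently for giant components, each treat a particular model. They cover homogeneous and multitype mixing \citep{Stepanov,BahrML,PW,Neal}, lattices \citep{Penrose}, configuration models \citep{BR,Janson,Ball}, and geometric graphs \citep{BYY}. The proofs use exchangeability or spatial structure. A separate literature bounds the \emph{second} largest component on much wider classes of graphs \citep{ABS,KLS,DK}. We show that such a bound, together with a lower bound on the size of the fluctuations, is all that a central limit theorem requires.

To describe the condition, open each edge independently with its own transmission probability. The outbreak is the union of the clusters that contain a seed. If there are no seeds, take the largest cluster instead. Call all other clusters \emph{missed}, and let $M$ be the size of the largest missed cluster. Informally, our condition is that
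\[
M\log n \quad\text{is small relative to the fluctuations of the outbreak size.}
\]
For sums of independent, individually negligible terms, the limit law is normal exactly when the largest term is negligible \citep{GK}. Our theorem shows that, up to the logarithm, the sufficiency half of this principle holds for the clusters of any random graph with independent edges.

This formulation has several advantages. First, it uses no structure of the network. Degrees can be unbounded, edge probabilities can be arbitrary, and different regions can lie on different sides of the epidemic threshold.

Second, it needs no randomness in the seeds. There may be many seeds, one, or none. If the seeds were randomized, the theorem applies conditionally on them, and simultaneously to all bounded weights computed from them.

Third, the condition concerns a quantity for which tools exist. In our examples it follows from a union bound or from a known estimate. For instance, a giant component is asymptotically normal whenever the second largest component is $o(\sqrt n/\log n)$ in probability and a positive share of nodes have membership probabilities bounded away from zero and one. The order $\sqrt n$ cannot be improved.

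Our proof does not use Stein's method. We modify the process so that unseeded clusters with more than $L$ nodes are infected with a probability that grows linearly to one. This changes nothing on the event that the missed clusters have at most $L$ nodes (and, without seeds, the largest cluster has more than $2L$). We then prove that the moment generating function of the modified outbreak has no zeros in a disc of radius of order $1/L$, on every graph. This is the main step. We compare the complex generating function, edge by edge, with a real one belonging to an auxiliary epidemic with extra random seeds. Induction on ratios of partition functions against a real majorant goes back to \citet{Dobrushin} and \citet{SS}, and the extra seeds are the ghost field used by \citet{AB}. Our induction closes because of a correlation inequality, Lemma \ref{lem:tilt}. The passage from a zero-free disc to normality is known \citep{LPRS,MS,EF,DGTT}.

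Section \ref{sec:theorem} states the results. Section \ref{sec:models} checks the condition in three standard models and compares it with affinity sets. Section \ref{sec:applications} gives applications, and Section \ref{sec:discussion} describes what is not covered. The main proofs are in the Appendix.

\section{The Theorem}\label{sec:theorem}

Let $V$ be a set of $n\ge2$ nodes. Each unordered pair $e$ of nodes is \emph{open} with probability $p_e\in[0,1]$, independently of the others. The vertex sets of the components of the open graph are \emph{clusters}, and $C_v$ is the cluster of $v$. Fix a seed set $O\subseteq V$.
\begin{itemize}
\item If $O\neq\emptyset$, let $K$ be the union of the clusters that meet $O$. This has the law of the final infected set of a Reed--Frost epidemic, or independent cascade, with symmetric transmission probabilities $p_e$.
\item If $O=\emptyset$, let $K$ be the largest cluster, with ties broken by a fixed rule.
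\end{itemize}
Put $X_i=\ind\{i\in K\}$. Independent random seeding is included: add one node, make it the only seed, and join it to each $i$ with the probability that $i$ is seeded. In limit statements $n\to\infty$, and all the data may depend on $n$.

\subsection{Missed Clusters}
A cluster is \emph{missed} if it is not contained in $K$. Let $M$ be the largest size of a missed cluster, with $M=1$ if there is none. For $L\ge1$ define
\[
\eta(L)=\begin{cases}\Pr(M>L),& O\ne\emptyset,\\ \Pr(M>L\text{ or }|K|\le2L),&O=\emptyset.\end{cases}
\]

One bound will be used twice. Suppose $O$ is a uniformly random set of $m\ge1$ nodes, independent of the edges. A given cluster $C$ is then missed with probability at most $e^{-m|C|/n}$, and there are at most $n$ clusters. Averaging over $O$,
\begin{equation}\label{eq:union}
\E_O\,\eta(L)\le n^{-3}\qquad\text{for }L=4(n/m)\log n.
\end{equation}

\subsection{The Central Limit Theorem}
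Fix a dimension $d$. Let $w_i\in\mathbb R^d$ be nonrandom with $\|w_i\|\le1$, and let $S_n=\sum_iw_iX_i$. The choice $w_i=1$ gives $S_n=|K|$. Let $a_n>0$ be a scale.

\begin{assumption}[Negligible missed clusters]\label{as}
$M\log n/a_n\to0$ in probability.
\end{assumption}

\begin{theorem}\label{clt}
Under Assumption \ref{as}, for any centering vectors $b_n$, every subsequential limit in distribution of $(S_n-b_n)/a_n$ is normal, possibly degenerate.
\end{theorem}

This follows from a finite-sample bound, which covers more statistics. Let $f$ be a real function on nonempty subsets of $V$ such that, for some $J\ge0$ and all disjoint $C,D$,
\begin{equation}\label{eq:f}
|f(C)|\le|C|,\qquad |f(C\cup D)-f(C)-f(D)|\le J|C||D|,
\end{equation}
and let $S=\sum_{C\text{ missed}}f(C)$. For scalar weights, $f(C)=-\sum_{i\in C}w_i$ has $J=0$ and gives $\sum_iw_iX_i$ up to an additive constant. The first bound in \eqref{eq:f} always implies the second with $J=4$. So the number of missed clusters, or of missed clusters of a given size, is also covered.

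Very rare events can dominate the variance of $S$, so we first normalize by truncated moments. Define
\[
g(C)=\ind\{C\cap O=\emptyset\}\,\min\{1,\max\{0,\,2-|C|/L\}\}.
\]
Given the open graph, draw independent Bernoulli variables $I_C$ with means $g(C)$, one for each cluster, and set $S^L=\sum_CI_Cf(C)$. Outside the event defining $\eta(L)$, we have $I_C=1$ exactly for the missed clusters. Hence
\begin{equation}\label{eq:couple}
\Pr(S\ne S^L)\le\eta(L),\qquad |S-S^L|\le n.
\end{equation}
Write $\mu,\sigma^2$ for the mean and variance of $S$, and $\mu_L,\sigma_L^2$ for those of $S^L$. Any variance that we divide by is assumed positive. Let $\dK(W)=\sup_x|\Pr(W\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{be}
There is an absolute constant $c_0$ such that the following holds for all edge probabilities, all $O$, all $L\ge1$ and all $f$ satisfying \eqref{eq:f}. With $B=L+JL^2$, we have $\sigma_L^2\le c_0nB$ and
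\begin{align}
\dK\Big(\frac{S-\mu_L}{\sigma_L}\Big)&\le\eta(L)+c_0\frac{B}{\sigma_L}\log\Big(e+\frac{nB}{\sigma_L^2}\Big),\label{eq:be1}\\
\dK\Big(\frac{S-\mu}{\sigma}\Big)&\le\eta(L)+c_0\frac{B\log n+n\sqrt{\eta(L)}}{\sigma}.\label{eq:be2}
\end{align}
\end{theorem}

Since $\sigma\le n$, the right side of \eqref{eq:be2} is $O(B\log n/\sigma)$ whenever $\eta(L)\le n^{-2}$. For vectors we obtain the usual normalization.

\begin{corollary}\label{cor:vector}
Let $\Sigma_n$ be the covariance matrix of $S_n$ and $\lambda_n$ its smallest eigenvalue. Suppose that some $L_n\ge1$ satisfy $L_n\log n=o(\sqrt{\lambda_n})$ and $\eta(L_n)=o(\lambda_n/n^2)$. Then $\Sigma_n^{-1/2}(S_n-\E S_n)\wkto\Nrm(0,I_{d\times d})$.
\end{corollary}

\subsection{A Zero-Free Criterion}
The results above rest on the following statement about complex cluster weights. Fix $\ell\ge1$. Call a nonempty set $C$ \emph{small} if $C\cap O=\emptyset$ and $|C|\le\ell$, and \emph{large} otherwise.

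\begin{theorem}\label{zf}
Let $\delta=1/2000$. Let $\varphi$ be a complex function on nonempty subsets of $V$ that equals $1$ on large sets. Suppose that for every small $C$, and every small $D$ disjoint from $C$,
\begin{equation}\label{eq:phi}
|\varphi(C)-1|\le\delta\frac{|C|}{\ell},\qquad
|\varphi(C\cup D)-\varphi(C)\varphi(D)|\le\delta\frac{|C||D|}{\ell^2}.
\end{equation}
Then, with products taken over clusters, $\E\prod_C\varphi(C)\ne0$. Moreover, for every node $v$,
\begin{equation}\label{eq:ratio}
\Big|\E\Big[\ind\{C_v\text{ is large}\}\prod_C\varphi(C)\Big]\Big|\le6\,\Big|\E\prod_C\varphi(C)\Big|.
\end{equation}
\end{theorem}

Theorem \ref{zf} places no condition on the edge probabilities or on the sizes of the clusters. Assumption \ref{as} is needed only to remove the cutoff.

\section{Models of Dependence}\label{sec:models}

We first treat versions of the two diffusion models of \citet{CJMT}, and then homogeneous mixing. In this section and the next, $c$ is a positive constant that does not depend on $n$ and may change between occurrences.

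Lower bounds on variances come from the inequality of \citet{Harris}: increasing functions of independent variables are nonnegatively correlated. If $O\neq\emptyset$, this gives $\cov(X_i,X_j)\ge0$. For any $O$, put $Y_i=I_{C_i}$. The $Y_i$ have nonnegative covariances given the open graph, and their conditional means $g(C_i)$ decrease when edges are opened. Therefore
\begin{equation}\label{eq:pos}
\cov(Y_i,Y_j)\ge0\quad\text{for all }i,j.
\end{equation}

\subsection{Block Models}\label{sec:blocks}
\subsubsection{Environment}
There are $k$ blocks of $L$ nodes each. With probability tending to one, every block is connected and no edge between blocks is open. Nodes are seeded independently, and each block receives a seed with probability in $[c,1-c]$.

\subsubsection{Application of Theorem \ref{be}}
Take $f(C)=|C|$. We have $\eta(L)\to0$. The sum of the $Y_i$ over a block takes each of the values $0$ and $L$ with probability bounded below. By \eqref{eq:pos}, $\sigma_L^2\ge ckL^2$. The logarithm in \eqref{eq:be1} is then bounded, and the error is $\eta(L)+O(k^{-1/2})$. So the outbreak size is asymptotically normal whenever $k\to\infty$.

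Suppose now that the blocks are surely connected, surely separate, and each seeded with probability $1/2$. Then $\eta(L)=0$ and $S/L$ is binomial with parameters $k$ and $1/2$, so the true error has order $k^{-1/2}$, which is the order of $L/\sigma$. Thus \eqref{eq:be1} is attained up to a constant. Keeping $k$ fixed shows that $M=O(a_n)$ would not suffice in Theorem \ref{clt}.

\subsection{Sub-Critical Diffusion}
\subsubsection{Environment}
Let $O\ne\emptyset$ be arbitrary, and let $\chi=\max_v\E|C_v|$ be the largest expected outbreak from one seed. Sub-critical models are those in which $\chi$ is bounded or grows slowly.

\subsubsection{Application of Theorem \ref{be}}
The tree-graph inequality of \citet{AN} states that $\E|C_v|^{j+1}\le(2j-1)!!\,\chi^{2j+1}$. Summing the exponential series gives $\E[|C_v|e^{|C_v|/(4\chi^2)}]\le\sqrt2\chi\le\sqrt2n$. Hence $\eta(L)\le n^{-2}$ for $L=20\chi^2\log n$. For every seed set and all weights in $[-1,1]$, the standardized sum $\sum_iw_iX_i$ is therefore within $O(\chi^2\log^2n/\sigma)$ of normal.

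\subsection{Homogeneous Mixing}\label{sec:mixing}
\subsubsection{Environment}
Let $p_e=\lambda/n$ for all pairs, with $\lambda>0$ fixed, and let $|O|=\lfloor n/2\rfloor$. Below, $i$ and $j$ range over nodes that are not seeds.

\subsubsection{Application of Theorem \ref{be}}
By symmetry, \eqref{eq:union} holds for each fixed $O$, so we may take $L=O(\log n)$. Each node is isolated, and each node has an open edge to a seed, with probability at least $c$. So $\var(X_i)\ge c$ and $cn\le\sigma^2=O(n\log n)$, where the upper bound uses Theorem \ref{be} and \eqref{eq:couple}. The classical central limit theorem for this model follows.

No affinity sets $\mathcal A_i$ satisfy the conditions of \citet{CJMT} here. Let $Z_i=X_i-\E X_i$ and $\Omega_n=\sum_i\sum_{j\in\mathcal A_i}\cov(X_i,X_j)\le\sigma^2$. Their first and third assumptions imply, respectively,
\[
\sum_i\E\Big[|Z_i|\Big(\sum_{j\in\mathcal A_i}Z_j\Big)^2\Big]=o(\Omega_n^{3/2}),\qquad
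\sum_i\sum_{j\notin\mathcal A_i}\cov(X_i,X_j)=o(\Omega_n).
\]
All pairs have the same covariance $\gamma_n$. The edge $ij$ determines $X_i$ if $i$ has no other open edge and $j$ has an open edge to a seed, an event of probability at least $c$. The same holds with $i$ and $j$ exchanged. Conditioning on this edge and applying Harris's inequality gives $\gamma_n\ge c/n$. Thus $\Omega_n=O(n^2\gamma_n)$, and the second relation forces $j\in\mathcal A_i$ for all but $o(n^2)$ pairs. Since $|Z_i|\ge c$, the left side of the first relation is then at least $cn^2$. But $\Omega_n^{3/2}=O((n\log n)^{3/2})$.

\section{Applications}\label{sec:applications}

\subsection{Giant Components and Major Outbreaks}
\subsubsection{Environment}
Let $O=\emptyset$, so that $K$ is the largest component and $M$ is the size of the second largest. An epidemic started from one index case $v$ is a \emph{major outbreak} if $v\in K$, and its final size is then $|K|$.

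\subsubsection{Application of Theorem \ref{be}}
A bound on the second component gives the limit law of the first.

\begin{corollary}\label{cor:giant}
Suppose that $O=\emptyset$, that $\sum_i\var(X_i)\ge cn$, and that $M\log n/\sqrt n\to0$ in probability. Then there are numbers $b_n$ and $s_n$, with $\liminf s_n^2/n\ge c$, such that
\[
(|K|-b_n)/s_n\wkto\Nrm(0,1).
\]
The same convergence holds conditionally on $v_n\in K$, for any nodes $v_n$ with $\Pr(v_n\in K)$ bounded away from zero.
\end{corollary}

The variance hypothesis holds if $|K|\ge cn$ with probability tending to one and each node is isolated with probability at least $c$. The corollary therefore converts the usual description of a supercritical phase, a linear giant with all other components logarithmic, into a central limit theorem. That description is known, at fixed supercritical mean degree, for the hypercube \citep{BKL} and for the classes of regular expanding graphs in \citet{DK}.

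The hypothesis on $M$ cannot be weakened to $M=O(\sqrt n)$. Join a hub to $N$ leaves and to one end of a surely open path of $\lfloor\sqrt N\rfloor$ nodes, opening each edge at the hub with probability $1/2$. At scale $\sqrt N$, the limit law of $|K|$ is that of a normal variable plus an independent Bernoulli variable, which is not normal.

\subsection{Diffusion with Known Seeds}
\subsubsection{Environment}
An experimenter picks a uniformly random set $O$ of $m\ge1$ seeds on a known network. The transmission probabilities depend on a parameter $q$. As in Section 4.3 of \citet{CJMT}, inference uses a moment $\Psi(q)=\sum_i\Psi_i(X_i;q,O)$ that has conditional mean zero given $O$ when $q$ is the true value. We assume $|\Psi_i|\le1$. The dependence on $O$ is unrestricted. For example, $\Psi_i$ may involve the distance from $i$ to the nearest seed.

\subsubsection{Application of Theorem \ref{be}}
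By \eqref{eq:union} and Markov's inequality, the seed set satisfies $\eta(L)\le n^{-2}$ for $L=4(n/m)\log n$ with probability at least $1-1/n$. This event does not involve the weights, so \eqref{eq:be2} gives the following.

\begin{corollary}\label{cor:seeds}
Fix any edge probabilities. With probability at least $1-1/n$ over a uniform set $O$ of $m$ seeds, simultaneously for all $w\in[-1,1]^n$, the conditional law of $S=\sum_iw_iX_i$ given $O$ satisfies
\[
\dK\Big(\frac{S-\E[S\mid O]}{\sqrt{\var(S\mid O)}}\Big)\le c_1\frac{(n/m)\log^2n}{\sqrt{\var(S\mid O)}},
\]
where $c_1$ is an absolute constant.
\end{corollary}

Each $\Psi_i$ is affine in the binary variable $X_i$, so the corollary applies to $\Psi(q)/2$. Let $\sigma(q)^2$ be the variance of $\Psi(q)$ given $O$ under $q$, which can be simulated. For the seed sets in the corollary, the confidence set $\{q:|\Psi(q)|\le z\sigma(q)\}$ has conditional coverage
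\[
2\Phi(z)-1+O\Big(\frac{(n/m)\log^2n}{\sigma(q)}\Big)
\]
at the true $q$. If $\sigma(q)^2\ge cn$, the error vanishes once $m/(\sqrt n\log^2n)\to\infty$. This holds on every network, whether below, at or above the epidemic threshold.

\subsection{Local Statistics}
\subsubsection{Environment}
Many statistics involve several outcomes at once, such as the number of discordant pairs of friends or of fully infected households. Let $T=\sum_ah_a(X)$, where $|h_a|\le1$ and each $h_a$ is a function of a nonempty set of at most $k$ coordinates. Suppose each coordinate belongs to at most $D$ of these sets. The sets need not be related to the transmission network.

\subsubsection{Application of Theorem \ref{zf}}
Theorem \ref{zf} allows a separate complex variable at each node, and this is enough to handle such sums.

\begin{corollary}\label{cor:local}
There is a constant $c(k)$, depending only on $k$, such that for every $L\ge1$,
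\[
\dK\Big(\frac{T-\E T}{\sqrt{\var(T)}}\Big)\le\eta(L)+c(k)\,D\,\frac{L^k\log n+n\sqrt{\eta(L)}}{\sqrt{\var(T)}}.
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

For independent undirected transmission, a non-normal limit at scale $a_n$ is possible only if clusters of size comparable to $a_n/\log n$, or larger, are missed with non-vanishing probability. In a given model it remains to bound the missed clusters and to bound the fluctuations from below. The condition is sufficient but not necessary, since a large part of the network that is cut off from the seeds has no effect on the outbreak. We do not know whether the factor $\log n$ in Assumption \ref{as} can be removed.

Independence of the edges matters. Let one seed have $n-1$ neighbors, and let its infectious period be random, so that all its edges share a transmission probability equal to $1/3$ or $2/3$ with equal chance. Then $M=1$, yet $|K|/n$ has a two-point limit. \citet{NH} report non-normal limits of this kind in simulations on scale-free networks. Our theorems also do not cover directed transmission or outbreaks observed before they end.

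\appendix
\section{Proofs of the Theorems and Corollaries}

We use the BK inequality \citep{BK}. For finitely many independent binary variables, the probability that two increasing events occur with disjoint sets of witnessing coordinates is at most the product of their probabilities.

\subsection{An Auxiliary Epidemic}
Fix $\ell\ge1$ and $O$, and put $b=1/(2\ell)$ and $r=b/5$. A \emph{subnetwork} $H$ consists of a subset of $V$ and some of the pairs within it. Each of these pairs $e$ is open with probability $p_e$. We write $H-C$ for $H$ with the nodes of $C$ deleted, and $P_H^v(C)$ for the probability in $H$ that $C_v=C$. Given $C_v=C$, the rest of the open graph is distributed as on $H-C$.

Mark every node of $O$, and mark each other node independently with probability $b$. Let $A$ be the union of the clusters that contain a mark, and let $q(C)$ be the probability that the set $C$ has no mark. Define
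\[
Z^*(H)=\E_He^{-r|A|},\qquad N_v^*(H)=\E_H\big[\ind\{v\in A\}e^{-r|A|}\big],\qquad\theta_v(H)=\Pr_H(v\in A).
\]
Weighting by $e^{-r|A|}$ can make the law of $A$ nearly singular with respect to its original law. The next lemma shows that it still lowers each infection probability by at most a constant factor.

\begin{lem}\label{lem:tilt}
For every subnetwork $H$ and node $v$ of $H$, we have $\theta_v(H)Z^*(H)\le3N_v^*(H)$.
\end{lem}

\begin{proof}
Choose a spanning tree of the open edges of $C_v$, rooted at $v$, by a rule that ignores the marks. List its nodes in depth-first preorder, visiting the children of each node in increasing order of subtree size. If $v\in A$, let $U$ be the first marked node in the list. Let $A'$ be the infected set after closing the edges of the tree path from $v$ to $U$ and removing the mark at $U$.

If $v\in A$ and $|A'|>t$, then the events $\{v\in A\}$ and $\{|A|>t\}$ occur disjointly. So $\Pr(v\in A,|A'|>t)\le\theta_v\Pr(|A|>t)$. Integrating against $re^{-rt}\,dt$ and subtracting from $\theta_v$ gives
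\begin{equation}\label{eq:bk}
\E\big[\ind\{v\in A\}e^{-r|A'|}\big]\ge\theta_vZ^*(H).
\end{equation}

Now condition on the open graph and on $v\in A$. Then $|A|$ depends only on the marks outside $C_v$, and $|A\setminus A'|$ only on the marks inside. By \eqref{eq:bk}, it suffices to show that $e^{r|A\setminus A'|}$ has conditional expectation at most $3$.

Let $W$ be the number of nodes listed before $U$. A set $F$ is unmarked with probability at most $e^{-b|F|}$. Conditioning on a mark in $C_v$ cannot raise this probability for $F\subseteq C_v$. Thus $bW$ is stochastically dominated by a standard exponential variable, and $e^{rW}$ has conditional expectation at most $5/4$.

Condition also on $U$, and let $U=u_0,u_1,\dots,u_h=v$ be the path. Let $B_0$ be the set of strict descendants of $U$. For $j\ge1$, let $B_j$ be the union of the subtrees of the children of $u_j$ that are visited after $u_{j-1}$. These sets partition the nodes listed after $U$, so their marks are still independent with the original probabilities. Each $B_j\cup\{u_j\}$ is connected by edges off the path. Hence $B_j\subseteq A'$ if $B_j$ has a mark, and
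\[
|A\setminus A'|\le W+1+\sum_j|B_j|\,\ind\{B_j\text{ has no mark}\}.
\]

Put $x_j=b|B_j|$ and $t_j=x_0+\dots+x_j$, with $t_{-1}=0$. If $j\geq1$ and $B_j$ is nonempty, then by our ordering it is at least as large as the subtree of $u_{j-1}$, which contains $B_0,\dots,B_{j-1}$. So $t_j\le2x_j$ whenever $x_j>0$, and
\[
\sum_jx_je^{-4x_j/5}\le\sum_j\int_{t_{j-1}}^{t_j}e^{-2t/5}\,dt\le\frac52.
\]
The sets $B_j$ therefore contribute a factor of at most
\[
\prod_j\big(1+e^{-x_j}(e^{x_j/5}-1)\big)\le\exp\Big(\frac15\sum_jx_je^{-4x_j/5}\Big)\le e^{1/2}.
\]
The conditional expectation is at most $\frac54e^{r}e^{1/2}<3$.
\end{proof}

We record three identities. Conditioning on $C_v$ gives
\begin{align}
Z^*(H)-N_v^*(H)&=\sum_CP_H^v(C)\,q(C)\,Z^*(H-C),\label{eq:i1}\\
N_v^*(H)&=\sum_DP_H^v(D)\,(1-q(D))\,e^{-r|D|}\,Z^*(H-D).\label{eq:i2}
\end{align}
Let $H_0$ be $H$ without the edge $e=uv$. Opening $e$ changes $A$ only if exactly one endpoint is in $A$, and it then adds the cluster of the other endpoint. So $Z^*(H_0)-Z^*(H)=p_e(G_{uv}+G_{vu})$, where
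\begin{equation}\label{eq:i3}
G_{uv}=\sum_{C\not\ni v}P_{H_0}^u(C)\,q(C)(1-e^{-r|C|})\,N_v^*(H_0-C).
\end{equation}

For large $C$ we have $1-q(C)\ge1-e^{-1/2}\geq1/3$. For small $C$, with $x=|C|/\ell\le1$, we have $1-x/2\le q(C)\le e^{-x/2}$ and $r|C|=x/10$. It follows that
\begin{equation}\label{eq:num}
q(C)\ge\frac12,\qquad q(C)(1-e^{-r|C|})\ge\frac{x}{22},\qquad(1-q(C))e^{-r|C|}\ge\frac x4.
\end{equation}

\subsection{Proof of Theorem \ref{zf}}
Let $\pi(C)=\prod_{v\in C}\varphi(\{v\})$, which is nonzero, and let $\psi=\varphi/\pi$. Replacing $\varphi$ by $\psi$ divides the product over clusters by the constant $\pi(V)$, and $\psi=1$ on singletons. For small $C$, \eqref{eq:phi} gives $|\pi(C)-1|\le2\delta|C|/\ell$. Hence $|\pi(C)|\ge1/2$ and
\begin{equation}\label{eq:psi}
|\psi(C)-1|\le6\delta|C|/\ell.
\end{equation}
For disjoint $C,D$, put $\Delta(C,D)=\psi(C\cup D)-\psi(C)\psi(D)$. There are three cases.
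\begin{enumerate}
\item If both sets are large, then $\Delta(C,D)=0$.
\item If $C$ is small and $D$ is large, then $\Delta(C,D)=\alpha(C)\psi(D)$, where $\alpha(C)=(1-\varphi(C))/\pi(C)$ satisfies $|\alpha(C)|\le2\delta|C|/\ell$.
\item If both are small, then $|\Delta(C,D)|\le4\delta|C||D|/\ell^2$.
\end{enumerate}

Define
\[
Z(H)=\E_H\prod_C\psi(C),\qquad N_v(H)=\E_H\Big[\ind\{C_v\text{ is large}\}\prod_C\psi(C)\Big].
\]
We prove the following by induction on the number of nodes plus edges of $H$: $Z(H)\ne0$, and for every subnetwork $H'$ of $H$,
\begin{equation}\label{eq:claim}
\Big|\frac{Z(H')}{Z(H)}-1\Big|\le\frac{Z^*(H')}{Z^*(H)}-1.
\end{equation}
Note that \eqref{eq:claim} implies $|Z(H')/Z(H)|\le Z^*(H')/Z^*(H)$.

\emph{Step 1: a consequence of the claim.} Suppose the claim holds for $H$. Write $\rho(C)=Z(H-C)/Z(H)$, $\rho^*(C)=Z^*(H-C)/Z^*(H)\ge1$ and $P=P_H^v$. Subtracting the contribution of small clusters from $Z(H)$ gives
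\begin{align*}
\frac{N_v(H)}{Z(H)}&=1-\sum_{C\text{ small}}P(C)\psi(C)\rho(C)\\
&=\sum_{C\text{ large}}P(C)+\sum_{C\text{ small}}P(C)(1-\psi(C))-\sum_{C\text{ small}}P(C)\psi(C)(\rho(C)-1).
\end{align*}
For large $C$ we have $1\le3(1-q(C))$. For small $C$, \eqref{eq:num} and \eqref{eq:psi} give $|1-\psi(C)|\le3(1-q(C))$ and $|\psi(C)|\le3q(C)$. The first two sums therefore have total modulus at most $3\theta_v(H)$. By \eqref{eq:claim} and \eqref{eq:i1}, the third has modulus at most
\[
3\sum_CP(C)q(C)(\rho^*(C)-1)=3\Big(\theta_v(H)-\frac{N_v^*(H)}{Z^*(H)}\Big)\le3\theta_v(H).
\]
Together with Lemma \ref{lem:tilt}, this yields
\begin{equation}\label{eq:N}
\Big|\frac{N_v(H)}{Z(H)}\Big|\le6\theta_v(H)\le18\frac{N_v^*(H)}{Z^*(H)}.
\end{equation}

\emph{Step 2: reduction to one deletion.} The claim is trivial for the empty network. Let $H$ be nonempty and assume the claim for all its proper subnetworks. If $|z_1-1|\le s_1-1$ and $|z_2-1|\le s_2-1$, then $|z_1z_2-1|\le s_1s_2-1$. Every proper subnetwork of $H$ is contained in some $H_0$ obtained from $H$ by deleting one edge, or one node that has no edges. So it suffices to prove $Z(H)\ne0$ and \eqref{eq:claim} for $H'=H_0$. If a node without edges is deleted, then $Z(H)=Z(H_0)$ and $Z^*(H_0)\ge Z^*(H)$, and we are done.

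\emph{Step 3: deleting an edge $e=uv$.} Opening $e$ merges the clusters of its endpoints when they differ. Hence
\[
Z(H)-Z(H_0)=p_e\sum_{C\not\ni v}\sum_DP_{H_0}^u(C)\,P_{H_0-C}^v(D)\,\Delta(C,D)\,Z(H_0-C-D).
\]
We split the double sum according to the three cases. The terms with $C$ small and $D$ large add up to
\[
\sum_{C\not\ni v,\ C\text{ small}}P_{H_0}^u(C)\,\alpha(C)\,N_v(H_0-C).
\]
By \eqref{eq:num}, $|\alpha(C)|\le44\delta\,q(C)(1-e^{-r|C|})$. By \eqref{eq:N} for $H_0-C$ and \eqref{eq:claim} for $H_0$,
\[
\Big|\frac{N_v(H_0-C)}{Z(H_0)}\Big|\le18\frac{N_v^*(H_0-C)}{Z^*(H_0)}.
\]
After division by $Z(H_0)$, this part thus has modulus at most $792\delta\,G_{uv}/Z^*(H_0)$. By symmetry, the part with $C$ large and $D$ small has modulus at most $792\delta\,G_{vu}/Z^*(H_0)$.

If both sets are small, \eqref{eq:num} gives
\[
|\Delta(C,D)|\le352\delta\;q(C)(1-e^{-r|C|})\,(1-q(D))e^{-r|D|}.
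\]
Apply \eqref{eq:claim} to $Z(H_0-C-D)/Z(H_0)$ and sum over $D$ using \eqref{eq:i2}. This bounds the remaining part by $352\delta\,G_{uv}/Z^*(H_0)$. Since $1144\delta\le1$,
\[
\Big|\frac{Z(H)}{Z(H_0)}-1\Big|\le\frac{p_e(G_{uv}+G_{vu})}{Z^*(H_0)}=1-\frac{Z^*(H)}{Z^*(H_0)}=:\xi<1.
\]
Therefore $Z(H)\ne0$, and
\[
\Big|\frac{Z(H_0)}{Z(H)}-1\Big|\le\frac{\xi}{1-\xi}=\frac{Z^*(H_0)}{Z^*(H)}-1.
\]
This completes the induction. The first inequality in \eqref{eq:N}, applied to the whole network, gives \eqref{eq:ratio}. \qed

\subsection{Proof of Theorem \ref{be}}
Put $\varepsilon=10^{-5}$.

\begin{lem}\label{lem:cut}
Let $F$ be a complex set function with $|F(C)|\le\varepsilon|C|/L$ and $|F(C\cup D)-F(C)-F(D)|\le\varepsilon|C||D|/L^2$ for disjoint $C,D$. Then $\varphi(C)=1+g(C)(e^{F(C)}-1)$ satisfies the hypotheses of Theorem \ref{zf} with $\ell=2L$. In particular,
\[
\E\exp\Big(\sum_CI_CF(C)\Big)=\E\prod_C\varphi(C)\ne0.
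\]
\end{lem}

\begin{proof}
The function $g$ vanishes on large sets. For small $C$, the number $x=e^{F(C)}-1$ has $|x|\le2\varepsilon|C|/L$, which gives the first bound in \eqref{eq:phi}. Let $D$ be small and disjoint from $C$, and let $x'=e^{F(D)}-1$. Then
\[
e^{F(C\cup D)}-1=x+x'+xx'+\zeta,\qquad|\zeta|\le4\varepsilon|C||D|/L^2.
\]
Writing $g,g',g''$ for $g(C),g(D),g(C\cup D)$, we get
\[
\varphi(C\cup D)-\varphi(C)\varphi(D)=(g''-g)x+(g''-g')x'+(g''-gg')xx'+g''\zeta.
\]
Neither set contains a seed, so $|g''-g|\le|D|/L$ and $|g''-g'|\le|C|/L$. The modulus is thus at most $12\varepsilon|C||D|/L^2\le\delta|C||D|/\ell^2$.
\end{proof}

The next lemma is a version of the theorem of \citet{MS}. We include a proof to obtain the stated logarithm. It uses their reflection argument, in the form given by \citet{EF}, followed by the classical coefficient estimate for typically real functions.

\begin{lem}\label{lem:ms}
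Let $W$ have mean zero and variance $s^2>0$, with $|W|\le\beta$. Suppose $\E e^{zW}\ne0$ for $|z|\le R$. Put $\Lambda=\log(e+\beta/(Rs^2))$. Then $s^2\le32\beta/R$ and $\dK(W/s)=O(\Lambda/(Rs))$, with an absolute constant.
\end{lem}

\begin{proof}
Let $\kappa(z)=\log\E e^{zW}=\sum_{j\ge2}\kappa_jz^j/j!$ and $u(x,y)=\operatorname{Re}\kappa(x+iy)$. Then $u\le R\beta$ and $u(x,y)\le u(x,0)$. The Borel--Carath\'eodory inequality gives $|\kappa|\le2R\beta$ on $|z|\le R/2$. Cauchy's estimate then gives $|\kappa'|\le8\beta$ on $|z|\le R/4$, and $s^2=\kappa''(0)\le32\beta/R$.

Let $\tau=R/(80\Lambda)$ and $0<h\le\tau$. On the rectangle $|x|\le R/8$, $0\le y\le h$, consider the harmonic function
\[
u(x,y)-u(x,2h-y)+32\beta\tau\,\sin\Big(\frac{h-y}{\tau}\Big)\frac{\cosh(x/\tau)}{\cosh(10\Lambda)}.
\]
It vanishes on the top side and is nonnegative on the bottom side. On the vertical sides it is nonnegative because $|u(x,y)-u(x,2h-y)|\le16\beta(h-y)$ and $\sin t\ge t/2$ on $[0,1]$. So it is nonnegative throughout. Divide by $h-y$, let $y\uparrow h$, and use $u_y=-\operatorname{Im}\kappa'$. For $|x|\le\tau$ this gives
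\[
\operatorname{Im}\kappa'(x+ih)\ge-50\beta e^{-10\Lambda}\ge-4000\Lambda e^{-9\Lambda}s^2\tau\ge-s^2\tau/2,
\]
where we used $\beta\le Rs^2e^{\Lambda}$ and $\Lambda\ge1$.

Thus $\omega(t)=\operatorname{Im}\kappa'(\tau e^{it})+s^2\tau/2$ is nonnegative on $[0,\pi]$. Since $|\sin jt|\le j\sin t$ there,
\[
\Big|\int_0^\pi\omega(t)\sin jt\,dt\Big|\le j\int_0^\pi\omega(t)\sin t\,dt=j\Big(\frac\pi2+1\Big)s^2\tau.
\]
The integral on the left differs from $\frac\pi2\kappa_{j+1}\tau^j/j!$ by at most $s^2\tau$. Hence $|\kappa_j|\le2\,j!\,s^2\tau^{2-j}$ for all $j\ge3$. For real $t$ with $|t|\le s\tau/16$, summing the series gives
\[
|\kappa(it/s)+t^2/2|\le\frac{4|t|^3}{s\tau}\le\frac{t^2}{4},
\qquad\text{so}\qquad
|\E e^{itW/s}-e^{-t^2/2}|\le\frac{4|t|^3}{s\tau}e^{-t^2/4}.
\]
Esseen's smoothing inequality now gives $\dK(W/s)=O(1/(s\tau))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{be}]
For $|z|\le R=\varepsilon/B$, the function $F=zf$ satisfies the hypotheses of Lemma \ref{lem:cut}, so $\E e^{zS^L}\ne0$. Apply Lemma \ref{lem:ms} to $W=S^L-\mu_L$ with $\beta=2n$. This gives the variance bound and, by \eqref{eq:couple}, the bound \eqref{eq:be1}.

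Put $\nu=n\sqrt{\eta(L)}$. By \eqref{eq:couple}, $\|S-S^L\|_2\le\nu$, so $|\mu-\mu_L|\le\nu$ and $|\sigma-\sigma_L|\le\nu$. If $\max(B,\nu)>\sigma/2$, then \eqref{eq:be2} is trivial for large $c_0$. Otherwise $\sigma_L\ge\sigma/2\ge B\ge1$, and the logarithm in \eqref{eq:be1} is at most $\log(e+n)$. The laws $\Nrm(\mu,\sigma^2)$ and $\Nrm(\mu_L,\sigma_L^2)$ are at Kolmogorov distance $O(\nu/\sigma)$. This proves \eqref{eq:be2}.
\end{proof}

\subsection{Proofs of Theorem \ref{clt} and Corollaries \ref{cor:vector}, \ref{cor:giant} and \ref{cor:local}}
When $O=\emptyset$ we must also control the event $|K|\le2L$. The following argument is from \citet{Hutch}.

\begin{lem}\label{lem:tight}
If $O=\emptyset$, $L_n\geq1$ and $\Pr(|K|\le2L_n)\ge c>0$ along a sequence, then $|K|/L_n$ is tight along that sequence.
\end{lem}

\begin{proof}
A tree with at least two edges splits into two edge-disjoint subtrees, each with at least a third of the edges. So BK gives $\Pr(|K|\ge3k)\le\Pr(|K|\ge k)^2$ for integers $k\ge2$. Starting from $k=\lfloor2L_n\rfloor+1\le3L_n$, we obtain $\Pr(|K|\ge3^{j+1}L_n)\le(1-c)^{2^j}$.
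\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
A law on $\mathbb R^d$ is normal if all its one-dimensional projections are, so take $d=1$. Work along a subsequence on which the limit exists. By Assumption \ref{as}, there are $L_n\ge1$ with $\Pr(M>L_n)\to0$ and $L_n\log n=o(a_n)$.

If $\eta(L_n)\not\to0$, then Lemma \ref{lem:tight} applies along a further subsequence. There $S_n/a_n\to0$ in probability, so the limit is a constant. Suppose then that $\eta(L_n)\to0$. If $\sigma_{L_n}/a_n\to0$ along a further subsequence, Chebyshev's inequality and \eqref{eq:couple} again show that the limit is a constant. Otherwise $\sigma_{L_n}\ge ca_n$ for large $n$, and the right side of \eqref{eq:be1} tends to zero. The limit is then a weak limit of normal laws, and so it is normal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vector}]
Fix a unit vector $u$. The scalar weights $\sqrt{\lambda_n}\,u'\Sigma_n^{-1/2}w_i$ lie in $[-1,1]$, and their sum against the $X_i$ has variance $\lambda_n\le n^2$. The right side of \eqref{eq:be2} tends to zero, and the Cram\'er--Wold device finishes the proof.
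\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:giant}]
Choose $L=L_n\geq1$ with $L\log n=o(\sqrt n)$ and $\Pr(M>L)\to0$. Since $\E|K|\ge\sum_i\var(X_i)\ge cn$, the ratio $|K|/L$ is not tight along any subsequence. Lemma \ref{lem:tight} therefore gives $\eta(L)\to0$.

Take $f(C)=-|C|$, so that $S=|K|-n$. We have $\Pr(Y_i\ne1-X_i)\le\eta(L)$. By \eqref{eq:pos},
\[
\sigma_L^2\ge\sum_i\var(Y_i)\ge(c-\eta(L))n.
\]
The first assertion follows from \eqref{eq:be1}, with $b_n=n+\mu_L$ and $s_n=\sigma_L$.

For the second, let $h(z)=\E[\ind\{|C_{v_n}|>2L\}e^{zS^L}]/\E e^{zS^L}$. By Lemma \ref{lem:cut} and \eqref{eq:ratio}, $h$ is analytic with $|h|\le6$ on $|z|\le\varepsilon/L$. The Schwarz lemma gives $h(it/\sigma_L)-h(0)=O(|t|L/\sigma_L)\to0$ for fixed $t$. The events $\{|C_{v_n}|>2L\}$ and $\{v_n\in K\}$ differ with probability at most $\eta(L)$, so $h(0)$ is bounded below. Conditioning on the first event multiplies the characteristic function of $(S^L-\mu_L)/\sigma_L$ by $h(it/\sigma_L)/h(0)\to1$. The assertion follows from \eqref{eq:couple}.
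\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Let $T^L=\sum_ah_a(1-Y)$. There are at most $nD$ terms, so $|T-T^L|\le2nD$. Also $\Pr(T\ne T^L)\le\eta(L)$. Put $\rho=\varepsilon/(2L)$, $\gamma=kD$ and $R=(\rho/3)^k/(30\gamma)$. We show that $\E e^{zT^L}\ne0$ for $|z|\le R$.

Lemma \ref{lem:cut}, with $F(C)=\sum_{i\in C}\log(1+y_i)$, shows that
\[
P(y)=\E\prod_i(1+y_iY_i)=\sum_{U\subseteq V}P_Uy^U
\]
has no zero with all $|y_i|\le\rho$. Let $Q(x)=\sum_UQ_Ux^U$ be the multi-affine polynomial that equals $\exp(z\sum_ah_a(1-x))$ on $\{0,1\}^V$. Then $\E e^{zT^L}=\E Q(Y)=\sum_UP_UQ_U$.

We next check, by the standard cluster expansion induction, that $Q(x)\ne0$ if all $|x_i|\le1/\rho$. Let $\langle\cdot\rangle$ denote summation over $\{0,1\}^V$ against the product of the complex weights $x_i$ on $1$ and $1-x_i$ on $0$. Each coordinate has total weight $1$ and total absolute weight at most $3/\rho$. Let $u_a(\cdot)=e^{zh_a(1-\cdot)}-1$. For a set $I$ of terms put $\Xi(I)=\langle\prod_{a\in I}(1+u_a)\rangle$, so that $Q(x)$ is $\Xi$ of the set of all terms.

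Call two terms adjacent if they share a coordinate. Write $\bar\Gamma$ for a set $\Gamma$ of terms together with its neighbors, so $|\bar\Gamma|\le\gamma|\Gamma|$. We claim that $\Xi(I)\ne0$ and $|\Xi(I\setminus a)/\Xi(I)|\le1+1/\gamma$ for $a\in I$. Expanding the product and isolating the connected component of $a$ gives
\[
\Xi(I)=\Xi(I\setminus a)+\sum_{a\in\Gamma\subseteq I,\ \Gamma\text{ connected}}\Big\langle\prod_{a'\in\Gamma}u_{a'}\Big\rangle\,\Xi(I\setminus\bar\Gamma).
\]
The bracket has modulus at most $(2R(3/\rho)^k)^{|\Gamma|}=(15\gamma)^{-|\Gamma|}$. By induction on $|I|$, $|\Xi(I\setminus\bar\Gamma)/\Xi(I\setminus a)|\le e^{|\Gamma|}$. At most $(e\gamma)^{j-1}$ connected sets of size $j$ contain $a$ \citep[Lemma 2.1]{BCKL}. Therefore
\[
\Big|\frac{\Xi(I)}{\Xi(I\setminus a)}-1\Big|\le\frac{e/(15\gamma)}{1-e^2/15}\le\frac1{\gamma+1},
\]
which proves the claim.

We combine $P$ and $Q$ by the contraction of \citet{Asano}, as in \citet{Hink}. If $\alpha_0+\alpha_1s+\alpha_2t+\alpha_3st$ has no zero with $|s|,|t|\le1$, then $|\alpha_3|<|\alpha_0|$, as one sees from the product of the roots when $s=t$. So $\alpha_0+\alpha_3\ne0$. Apply this to $P(\rho s)Q(t/\rho)$, one pair $(s_i,t_i)$ at a time, holding the other variables anywhere in the closed unit disc. The result is $\sum_UP_UQ_U\ne0$, as required.

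Finally, let $s^2=\var(T^L)$ and apply Lemma \ref{lem:ms} with $\beta=2nD\le n/R$. If $Rs\ge1$, then $\Lambda\le\log(e+n)$, so the standardized $T^L$ is within $O(\log n/(Rs))$ of normal. If $Rs<1$, this bound is trivial. Passing from $T^L$ to $T$ as in the proof of \eqref{eq:be2}, with $\nu=2nD\sqrt{\eta(L)}$, gives the corollary.
\end{proof}

\end{document}
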